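# Asynchronous data flow in noisy parallel computers: continuum limit, capacity, and a universal throughput law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Barnard–Huang–Hauck model of data flow on an $n$-dimensional lattice of processors whose speeds fluctuate randomly. If the speeds are independent copies of a bounded stationary process, and the initial and inflow data are Lipschitz, we prove convergence to a deterministic Hamilton–Jacobi equation. We then determine its flux at high data density $\rho$ when the fluctuations come from Poisson slowdowns of arbitrary severity and integrable duration. An explicit integral test on the durations gives the exact capacity of the machine. If the integral converges, the flux of a balanced load is $\mu-\Lambda_n(0)\sigma^2/\rho+o(1/\rho)$. Here $\mu$ and $\sigma^2$ are the mean and long-run variance of one processor's speed, and $\Lambda_n(0)$ depends only on the dimension. If the integral diverges and the slowdowns are complete outages, the flux vanishes identically, however rare the outages are.

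## 1. Introduction

The processors of a large computer do not run at constant speed. Interrupts, contention and faults delay them, and communication passes these delays to other processors. The resulting loss can far exceed what any one processor suffers in isolation [19]. Asynchronous execution is meant to hide such noise, and a performance model should predict when it does so and at what cost.

Barnard, Huang and Hauck [2] introduced a system of differential equations for asynchronous data flow and formally derived a continuum model from it. In normalized units, the amount $P(x,z,t)$ of data that processor $x$ has passed through stage $z$ satisfies $\partial_tP=\Phi^{(0)}(-\partial_zP,\nabla_xP)$, where
$$\Phi^{(0)}(\rho,p)=\alpha\big[\min\{1,\ \rho,\ (\rho-|p|)/\beta\}\big]_+ .\tag{1.1}$$
Here $\alpha$ is the processor speed, $\beta$ is a coupling parameter, and $|\cdot|$ denotes the maximum norm. Fronts in this model were studied in [12]. Stochastic effects were left for future work in [2].

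Related questions have been studied for queueing networks. Hydrodynamic limits and positivity of throughput are known for one-dimensional systems with blocking [16, 20]. Fork–join networks on $n$-dimensional lattices with regularly varying service times retain positive throughput if the tail index exceeds $n+1$, and lose it if the index is below $n+1$ [22]. That result does not determine the throughput or settle the critical index. Brownian asymptotics are known for tandem queues without blocking and for directed percolation near an axis [10, 17], where delays travel in only one direction.

We first prove a continuum limit for independent, identically distributed, bounded stationary speeds and Lipschitz data. No mixing in time is required. The flux (1.1) is replaced by an effective flux $\bar\Phi$.

Our main results describe $\bar\Phi$ when the speed $a$ of a processor is reduced by incidents that arrive as a Poisson process and have integrable durations. Let $\nu(\tau>\ell,\alpha\le s)$ be the rate of incidents that last longer than $\ell$ and limit the speed to at most $s$. Set
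$$I(s)=\int_1^\infty\Big(\ell^{\,n+1}\,\nu(\tau>\ell,\ \alpha\le s)\Big)^{\frac2{n+2}}\,\frac{d\ell}{\ell},\qquad s_c=\inf\{s\in[0,1]:I(s)=\infty\},\tag{1.2}$$
with $s_c=1$ if the set is empty. We show that the capacity of the machine is
$$\sup\bar\Phi=\mathbb E\min\{a,s_c\}.$$
If $I(1)<\infty$, we show moreover that, for $|\theta|<1$,
$$\bar\Phi(\rho,\rho\theta)=\mu-\frac{\sigma^2}{\rho}\,\Lambda_n(\theta)+o(1/\rho)\qquad(\rho\to\infty).\tag{1.3}$$
The function $\Lambda_n$ depends neither on $\beta$ nor on the noise. To this order, two statistics of a single processor therefore determine the flux of the whole machine.

The exponent in (1.2) is the one found for last-passage percolation and greedy lattice animals by Baslingker, Spivak and Virág [3, 4], following Ganguly, Ginsburg and Nam [9]. We use the upper bound of [4] in proving (1.3). The divergent case adapts the multiscale constructions of [3, 9]. It needs its own proof, because an incident holds a path at one processor and overlapping incidents cannot be counted twice.

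We begin in Section 2 with the discrete model and the noise. In Section 3 we prove the continuum limit. In Section 4 we prove (1.3) and the capacity formula, and give examples. The probabilistic results that we quote are collected in Appendix A.

## 2. The discrete model

### 2.1. Dynamics

Fix $n\ge1$ and $\beta\in(0,1]$. A site $y=(i,k)$ consists of a processor $i\in\mathbb Z^n$ and a stage $k$. We write $j\sim i$ for nearest neighbors. Let $u_{i,k}(t)$ be the amount of data that processor $i$ has passed through stage $k$. In the notation of [2], $u_{i,k}=Q_{i,k+1}/q_*$, and the model reads
$$\dot u_{i,k}=a_i(t)\,G_{i,k}(u),\qquad G_{i,k}(u)=\Big[\min\Big\{1,\ u_{i,k-1}-u_{i,k},\ \beta^{-1}\min_{j\sim i}(u_{j,k-1}-u_{i,k})\Big\}\Big]_+ .\tag{2.1}$$
We choose the unit of time so that $0\le a_i\le1$.

Later stages do not influence earlier ones, so we allow infinitely many stages. We consider (2.1) either for all $k\in\mathbb Z$, or for $k\ge1$ with the cumulative inflow $u_{i,0}$ prescribed. Since $G$ is bounded and Lipschitz, Picard iteration gives a unique solution. Adding a constant to a solution gives another solution.

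### 2.2. Processor noise

The continuum limit requires only the following hypothesis.

**(S)** The $a_i$ are independent copies of a measurable stationary process $a:\mathbb R\to[0,1]$.

In Section 4 we use the following special case.

**(N)** Let $\nu$ be a finite measure on $(0,\infty)\times[0,1)$ with $\int\tau\,d\nu<\infty$. Each processor carries an independent Poisson process of *incidents* $(t,\tau,\alpha)$ with intensity $dt\,\nu(d\tau,d\alpha)$. An incident is in progress during $[t,t+\tau)$. The speed of a processor is the smallest $\alpha$ among its incidents in progress, or $1$ if there are none.

We say that an event holds *with high probability* (w.h.p.) if its probability tends to one in the limit under consideration.

### 2.3. A local comparison principle

We call $u$ a subsolution on a set of sites $\Omega$ if it is Lipschitz in time, uniformly on $\Omega$, and $\dot u\le aG(u)$ there for almost every time. Supersolutions satisfy the reverse inequality.

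**Lemma 2.1.** *Let $u,w$ be defined for $t_1\le t\le t_2$, either on $\mathbb Z^{n+1}$ or on $\{k\ge0\}$ with $\Omega\subset\{k\ge1\}$. Let $u$ be a subsolution and $w$ a supersolution on $\Omega$. Let $\kappa\ge0$ and $y_0\in\mathbb R^{n+1}$. Suppose that $u_y\le w_y+\kappa|y-y_0|^2$ everywhere at time $t_1$, and outside $\Omega$ at all times. Then*
$$u_y(t)\le w_y(t)+\kappa\big(1+|y-y_0|+2(t-t_1)/\beta\big)^2 .$$

*Proof.* Write the last term as $\psi_y=\kappa r^2$, with $r\ge1$. If $|y'-y|\le1$, then $\psi_{y'}-\psi_y\le3\kappa r$, while $\dot\psi_y=4\kappa r/\beta$. Hence $\tilde w=w+\psi$ satisfies $\dot{\tilde w}\ge aG(\tilde w)$ on $\Omega$.

The function $m(t)=\sup_y(u_y-\tilde w_y)_+$ is bounded. Wherever $u_y>\tilde w_y$, we have $y\in\Omega$ and $G_y(u)\le G_y(\tilde w)+m/\beta$. Thus $m(t)\le\beta^{-1}\int_{t_1}^tm$, and Gronwall's inequality gives $m=0$. ∎

The case $\kappa=0$ is the usual comparison principle. Since $G\ge0$, it also shows that solutions increase with the speeds.

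## 3. The continuum model

In this section we assume (S). The nonlinearity in (2.1) is neither coercive nor globally concave, unlike those in homogenization theorems such as [13]. We first treat affine initial data, for which concavity can be recovered.

### 3.1. Planar solutions

For $\xi=(\rho,p)\in\mathbb R\times\mathbb R^n$, the solution with initial data $p\cdot i-\rho k$ has the form $h^\xi_i(t)-\rho k$, where $h=h^\xi$ solves
$$\dot h_i=a_i(t)\Big[\min\Big\{1,\ \rho,\ \beta^{-1}\min_{j\sim i}(\rho+h_j-h_i)\Big\}\Big]_+ .\tag{3.1}$$
If $|p|\ge\rho$, then $h^\xi$ is constant in time. For $\rho\ge0$, call $h$ *$\rho$-Lipschitz* if $|h_i-h_j|\le\rho$ whenever $i\sim j$. Equation (3.1) preserves this property, because $\dot h_i=0\le\dot h_j$ whenever $h_i-h_j>\rho$.

**Proposition 3.1.** *For every $\xi$, the ratio $h_0^\xi(t)/t$ converges in probability to a constant $\bar\Phi(\xi)\in[0,1]$. The function $\bar\Phi$ is Lipschitz, is concave on the cone $\{|p|\le\rho\}$, and vanishes outside the interior of this cone.*

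*Proof.* Two affine data differ by at most $|\xi-\xi'|_1(T+|y|^2/T)$, for any $T>0$. Lemma 2.1 with $T=1+t$ gives
$$|h_0^\xi(t)-h_0^{\xi'}(t)|\le C|\xi-\xi'|(1+t).\tag{3.2}$$
For $\rho$-Lipschitz $h$, the positive part in (3.1) is inactive, so the right side is concave in $(\rho,h)$. A convex combination of planar solutions with slopes in the cone is therefore a subsolution. Hence $\xi\mapsto h_0^\xi(t)$ is concave on the cone.

It remains to prove convergence when $|p|<\rho$. We use a subadditive quantity and the points of differentiability of its limit, an idea that goes back to [1].

*Step 1: the upper bound.* Fix $\rho>0$. For $s\le t$, let $M(i,s;j,t)$ be the value at $(j,t)$ of the solution of (3.1) started at time $s$ from $\rho|\cdot-i|_1$. By comparison, every $\rho$-Lipschitz solution satisfies
$$h_j(t)\le h_i(s)+M(i,s;j,t).\tag{3.3}$$
In particular $M$ is subadditive. It is Lipschitz in $i$, $j$ and $t$, and
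$$0\le M(i,s;j,t)-\rho|j-i|_1\le t-s.$$

Apply Kingman's theorem in rational directions. The limits are invariant under spatial shifts, by the Lipschitz bound. They are therefore deterministic, by independence. Using the Lipschitz bound again, we obtain almost surely
$$R^{-1}M(0,0;\lfloor Rx\rfloor,Rt)\to tL(x/t)\qquad(R\to\infty),$$
locally uniformly on $\{t>0\}$. The function $L$ is convex by subadditivity. It is $\rho$-Lipschitz for $|\cdot|_1$, and $L(v)\ge\rho|v|_1$. For $|p|<\rho$, define
$$\bar\Phi(\rho,p)=\min_v\{L(v)-p\cdot v\}.$$
Take a minimizer $v$ and use (3.3) with $i=-\lfloor tv\rfloor$, $s=0$, $j=0$. For every $\epsilon>0$, this gives $h_0^\xi(t)/t\le\bar\Phi(\xi)+\epsilon$ w.h.p.

*Step 2: the lower bound at a gradient.* Suppose that $L$ is differentiable at $v$. Put $p=\nabla L(v)$, $\xi=(\rho,p)$ and $c=L(v)-p\cdot v$. Given $\epsilon>0$, there is $C_\epsilon>0$ such that
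$$L(x)\le c+p\cdot x+\epsilon|x-v|+C_\epsilon|x-v|^2\qquad\text{for all }x.$$
Fix $s\in(0,1)$, and note that $|x-v|\le s+|x-v|^2/s$. For large $R$ and all $j$, we get
$$M(0,0;j,R)\le R(c+2\epsilon s)+p\cdot j+R^{-1}(\epsilon/s+C_\epsilon)|j-Rv|^2 .$$
Here we used locally uniform convergence for bounded $j/R$, and the linear bound on $M$ elsewhere.

Let $\tilde h$ be the planar solution with slope $\xi$ started at time $R$. At $j=\lfloor Rv\rfloor$, Lemma 2.1 gives
$$M(0,0;j,R+sR)\le R(c+2\epsilon s)+\tilde h_j(R+sR)+R^{-1}(\epsilon/s+C_\epsilon)(2+2sR/\beta)^2 .$$
After division by $R$, the left side tends to $(1+s)L(v/(1+s))$, which is at least $(1+s)c+p\cdot v$ by convexity. By stationarity, $\tilde h_j(R+sR)-p\cdot j$ has the law of $h_0^\xi(sR)$. Hence, w.h.p.,
$$h_0^\xi(t)/t\ge c-3\epsilon-4\beta^{-2}(\epsilon+C_\epsilon s).$$
Letting $s\to0$ and then $\epsilon\to0$ shows that the lower limit in probability is at least $c$.

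*Step 3: general slopes.* Let $|p|<\rho$, and let $v$ be a minimizer, so that $p\in\partial L(v)$. Then $p$ is a finite convex combination of vectors $p_l$, each a limit of gradients of $L$ at points tending to $v$. By Step 2 and (3.2), the lower limit for the slope $(\rho,p_l)$ is at least $L(v)-p_l\cdot v$. Since $|p_l|\le\rho$, concavity gives the lower bound $L(v)-p\cdot v$ for the slope $(\rho,p)$. ∎

If $a\equiv\alpha$, then $h_i^\xi(t)=p\cdot i+t\Phi^{(0)}(\xi)$, and so $\bar\Phi=\Phi^{(0)}$.

### 3.2. The Hamilton–Jacobi limit

Let $P_0(x,z)$ and $g(x,t)$, for $z,t\ge0$, be Lipschitz and $\mathbb Z^n$-periodic in $x$. Assume that $P_0$ is nonincreasing in $z$, that $g$ is nondecreasing in $t$, and that $g(\cdot,0)=P_0(\cdot,0)$.

Consider a machine with processors $(\mathbb Z/N\mathbb Z)^n$, whose speeds are independent copies of $a$. Solve (2.1) for $k\ge1$ with
$$u_{i,k}(0)=NP_0(i/N,k/N),\qquad u_{i,0}(t)=Ng(i/N,t/N).$$
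Set $P^N(i/N,k/N,t)=N^{-1}u_{i,k}(Nt)$, extended periodically. Up to a choice of units, this is the scaling of [2]. A job with $\eta N$ stages corresponds to $z\le\eta$.

If $u_{i,k}>u_{i,k-1}$, then $\dot u_{i,k}=0\le\dot u_{i,k-1}$. So $u$ remains nonincreasing in $k$, and for a constant $C_0$,
$$P_0\le P^N\le b:=\min\{g,\ P_0+C_0t\}.\tag{3.4}$$

The limiting problem on $\mathcal D=\mathbb R^n\times[0,\infty)^2$ is
$$\partial_tP=\bar\Phi(-\partial_zP,\nabla_xP),\qquad P|_{t=0}=P_0,\qquad P|_{z=0}=g.\tag{3.5}$$
The inflow may exceed what the machine can absorb, so the boundary condition is understood in a generalized sense (cf. [6, 21]).

- A *subsolution* is an upper semicontinuous function $U$ with $P_0\le U\le b$ that satisfies the viscosity subsolution inequality where $z,t>0$.
- A *supersolution* is a lower semicontinuous function $V$ with $P_0\le V\le b$ that satisfies the viscosity supersolution inequality wherever $t>0$ and either $z>0$ or $V<g$. Local minima are taken relative to $\mathcal D$.
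- A *solution* is a function on $\{z>0\}$ that is the restriction of both a subsolution and a supersolution.

**Theorem 3.2 (Continuum limit).** *Under (S) and the above assumptions on the data, (3.5) has a unique solution $P$. It is continuous and deterministic, and $P^N\to P$ in probability, uniformly on the grid points of any compact subset of $\mathcal D\cap\{z>0\}$.*

*Proof.* Write $Y=(y,t)$ with $y=(x,z)$.

*Step 1: comparison.* We show that $U\le V$ on $\{z>0\}$ for any subsolution $U$ and supersolution $V$. Both equal $P_0$ at $t=0$. Suppose that $U(Y_0)>V(Y_0)$ with $z_0,t_0>0$.

For small $\kappa>0$, put $\lambda=1-\kappa^2$ and $U_\kappa(Y)=\lambda^{-1}U(\lambda Y+\kappa^2Y_0)$. This function is defined on a closed set $\mathcal D_\kappa$ containing a uniform neighborhood of $\mathcal D$. It satisfies the subsolution inequality in the interior of $\mathcal D_\kappa$. Since $b$ is Lipschitz,
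$$U_\kappa(Y)\le b(Y')+C|Y-Y'|+C\kappa^2(1+|Y'|),\qquad Y\in\mathcal D_\kappa,\ Y'\in\mathcal D.$$
Fix $T>t_0$, and let $A$ exceed the Euclidean Lipschitz constant of $\bar\Phi$. For $t'<T$, define
$$\chi(Y')=\kappa\Big(\sqrt{1+|y'|_2^2}+At'+\frac1{T-t'}\Big),\qquad\Psi=U_\kappa(Y)-V(Y')-\frac{|Y-Y'|_2^2}{\epsilon}-\chi(Y').$$
Fix $\kappa$ so small that $\Psi(Y_0,Y_0)>0$ and $C\kappa^2(1+|Y'|)\le\chi/2$. Then
$$\Psi\le(b-V)(Y')+C|Y-Y'|-\epsilon^{-1}|Y-Y'|_2^2-\chi(Y')/2,\qquad b-V\le C_0T.$$
So $\Psi$ attains a positive maximum, at which $|Y-Y'|=O(\sqrt\epsilon)$. For small $\epsilon$, the point $Y$ is interior to $\mathcal D_\kappa$. Since $\chi\ge\kappa$, we also have $V(Y')<b(Y')$, which implies $t'>0$ and $V<g$ at $Y'$.

Both viscosity inequalities therefore apply. Subtracting them gives $\partial_t\chi\le A|\nabla_y\chi|_2\le A\kappa$, which contradicts the definition of $\chi$.

*Step 2: relaxed limits.* Define the deterministic function
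$$\overline P(Y)=\inf\{c:\ \text{for some neighborhood }O\text{ of }Y,\ P^N\le c\text{ on }O\text{ w.h.p.}\},$$
and define $\underline P$ symmetrically. These functions are upper and lower semicontinuous, respectively, and $P_0\le\underline P\le\overline P\le b$. If a continuous function exceeds $\overline P$ on a compact set, then a finite covering shows that it bounds $P^N$ there w.h.p. The analogous statement holds for $\underline P$.

By Step 1, the theorem follows once $\overline P$ is shown to be a subsolution and $\underline P$ a supersolution. We use a form of the perturbed test function method [8].

*Step 3: the viscosity inequalities.* Let $\varphi$ be smooth, with $\overline P\le\varphi$ on the cube $|Y-Y_0|\le r$ and equality at $Y_0$. We may take $r<\min\{z_0,t_0,1/2\}$. Put $\xi=(-\partial_z\varphi,\nabla_x\varphi)(Y_0)$.

The processors with $|i-Nx_0|\le Nr$ are distinct modulo $N$, so their speeds extend to a field satisfying (S). Fix $s\in(0,r)$. Let $w^N$ be the rescaled planar solution in that field which equals $\nabla_y\varphi(Y_0)\cdot(y-y_0)$ at time $t_0-s$. Consider the inequality
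$$P^N\le\varphi(Y_0)-s\,\partial_t\varphi(Y_0)+w^N+Cs^2+C|y-y_0|^2,\tag{3.6}$$
where $C$ is large and independent of $s$ and $N$. By Taylor's theorem, it holds w.h.p. for $t=t_0-s$ and $|y-y_0|\le r$. By (3.4), it holds for $|t-t_0|\le s$ and $|y-y_0|>r$.

Apply Lemma 2.1 with $\kappa=C/N$, taking for $\Omega$ the sites whose rescaled positions lie within distance $r$ of $y_0$. W.h.p.,
$$P^N\le\varphi(Y_0)-s\,\partial_t\varphi(Y_0)+w^N+C's^2\qquad\text{on }|Y-Y_0|\le s^2.$$
The functions $w^N$ are uniformly Lipschitz. By Proposition 3.1 and stationarity, $|w^N-s\bar\Phi(\xi)|\le C's^2$ on the same set w.h.p. Thus
$$\overline P(Y_0)\le\varphi(Y_0)+s\big(\bar\Phi(\xi)-\partial_t\varphi(Y_0)\big)+2C's^2 .$$
Since $\overline P(Y_0)=\varphi(Y_0)$, letting $s\to0$ gives $\partial_t\varphi(Y_0)\le\bar\Phi(\xi)$.

For $\underline P$ at an interior point, reverse the inequalities and the signs of the error terms. If $z_0=0$ and $\underline P(Y_0)<g(x_0,t_0)$, drop the condition $r<z_0$ and restrict $\Omega$ to $k\ge1$. For small $r$, the reversed form of (3.6) holds at the sites of the cube with $k=0$, for all $|t-t_0|\le s$. Indeed, $P^N=g$ there, while the right side is at most $\varphi(Y_0)+O(r)$. The same argument then applies. ∎

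## 4. The flux at high density

From now on we assume (N), and we write $\mu=\mathbb Ea(0)$.

### 4.1. Reduction to paths

A *path* $\gamma$ on $[0,T]$ consists of a nearest-neighbor walk $i_0,\dots,i_m$ and times $0=t_0\le t_1\le\dots\le t_{m+1}=T$. We put $\gamma(t)=i_l$ on $[t_l,t_{l+1})$, and write $\#\gamma=m$, $\gamma_-=i_0$ and $\gamma_+=i_m$. Let $\Gamma_T$ be the set of paths with $\gamma_-=0$, and define
$$\mathcal T_T(r,p)=\inf_{\gamma\in\Gamma_T}\Big\{\int_0^Ta_{\gamma(t)}(t)\,dt+r\,\#\gamma+p\cdot\gamma_+\Big\}.$$

**Lemma 4.1.** *Let $\epsilon>0$. If $|p|\le\rho$, then $\bar\Phi(\rho,p)\le\mathcal T_T(\rho,p)/T+\epsilon$ w.h.p. as $T\to\infty$. If $\rho\ge1$ and $|p|\le\rho-\beta$, then also $\bar\Phi(\rho,p)\ge\mathcal T_T(\rho-\beta,p)/T-\epsilon$ w.h.p.*

*Proof.* For $r\ge|p|$, let $H^r_i(t)$ be the infimum of $p\cdot\gamma_-+r\,\#\gamma+\int_0^ta_\gamma$ over paths on $[0,t]$ ending at $i$. The noise is reversible in law, so $H_0^r(T)$ has the law of $\mathcal T_T(r,p)$.

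The planar solution $h$ is $\rho$-Lipschitz and satisfies $\dot h_i\le a_i$. Following it along any path gives $h\le H^\rho$.

Conversely, $H^r$ is $r$-Lipschitz, equals $p\cdot i$ at time zero, and satisfies $0\le\dot H_i^r\le a_i$. For $r=\rho-\beta$ and $\rho\ge1$, the minimum in (3.1), evaluated at $H^r$, equals $1$. So $H^{\rho-\beta}$ is a subsolution, and $H^{\rho-\beta}\le h$. Now apply Proposition 3.1. ∎

### 4.2. The Brownian model

For a family $f=(f_i)$ of continuous functions, put
$$f[\gamma]=\sum_{l=0}^m\big(f_{i_l}(t_{l+1})-f_{i_l}(t_l)\big),\qquad\mathcal L_T(f;c,\theta)=\sup_{\gamma\in\Gamma_T}\{f[\gamma]-c\,\#\gamma-\theta\cdot\gamma_+\}.$$
Let $B=(B_i)$ be independent standard Brownian motions. Maximization of $B[\gamma]$ over undirected paths also arises in the parabolic Anderson model [7].

**Lemma 4.2.** *For $|\theta|<1$, the ratio $\mathcal L_T(B;1,\theta)/T$ converges in probability to a constant $\Lambda_n(\theta)$. The function $\Lambda_n$ is convex and continuous, and*
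$$\frac1{1-|\theta|}\le\Lambda_n(\theta)\le\frac{\big(1+\sqrt{\tfrac12\log2n}\,\big)^2}{1-|\theta|}.$$
*Moreover, $\Lambda_n(0)\sim\frac12\log n$ as $n\to\infty$.*

*Proof.* Each $B[\gamma]$ has variance $T$, and
$$\mathbb E(B[\gamma]-B[\gamma'])^2=2\,\mathrm{Leb}\{t:\gamma(t)\ne\gamma'(t)\}.$$
Fix a walk with $m$ steps and vary the jump times. The distances above are largest when the walk is straight. By the Sudakov–Fernique inequality and Theorem A.2, the expected supremum over jump times is at most $2\sqrt{mT}$.

Let $Z_m=\sup_{\#\gamma=m}B[\gamma]$. There are $(2n)^m$ walks, so Gaussian concentration gives $\mathbb EZ_m\le A\sqrt{mT}$, where $A=2+\sqrt{2\log2n}$. It also gives, for each $\epsilon>0$,
$$\sum_{m\ge0}\mathbb E\big(Z_m-\mathbb EZ_m-\epsilon(m+T)\big)_+\to0\qquad(T\to\infty).$$
Since $\mathcal L_T\le\sup_m\{Z_m-(1-|\theta|)m\}$, it follows that
$$\limsup_{T\to\infty}\mathbb E\mathcal L_T/T\le\frac{A^2}{4(1-|\theta|)}.$$

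Concatenating paths and using independent increments shows that $\mathbb E\mathcal L_T$ is superadditive. It is also nonnegative, so $\mathbb E\mathcal L_T/T$ converges to its supremum. Since $\operatorname{Var}\mathcal L_T\le T$, convergence in probability follows. The limit inherits convexity from $\mathcal L_T$, and is therefore continuous.

Straight walks in the cheapest direction give $\Lambda_n(\theta)\ge\sup_v\{2\sqrt v-(1-|\theta|)v\}=1/(1-|\theta|)$.

Finally, let $m_n\sim\sqrt{2\log n}$ be the expected maximum of $2n$ independent standard normal variables. A single jump at time zero gives $\Lambda_n(0)\ge\sup_T(m_n\sqrt T-1)/T=m_n^2/4$. This matches the upper bound as $n\to\infty$. ∎

By Brownian scaling, for $\sigma>0$ and $|\theta|<c$,
$$\mathcal L_T(\sigma B;c,\theta)/T\to\sigma^2c^{-1}\Lambda_n(\theta/c)\qquad\text{in probability.}\tag{4.1}$$

### 4.3. The universal throughput law

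Assume in this subsection that $\nu\ne0$ and $I(1)<\infty$. Write $\bar\nu(\ell)=\nu(\tau>\ell)$. The condition on $I$ is equivalent to $\sum_{j\ge0}(2^{j(n+1)}\bar\nu(2^j))^{2/(n+2)}<\infty$. It implies $\int\tau^{n+1}d\nu<\infty$, and hence $\int\tau^2d\nu<\infty$.

Given the incidents in progress at both times $0$ and $t$, the speeds $a(0)$ and $a(t)$ are independent. Their conditional means lie in $[0,1]$ and are constant on the event that there is no such incident. Also, speeds are decreasing functions of the Poisson process, so they are associated. Therefore
$$0\le\operatorname{Cov}(a(0),a(t))\le\int(\tau-|t|)_+\,d\nu.\tag{4.2}$$
The covariance is continuous and is positive at $t=0$. Hence
$$\sigma^2:=\int_{\mathbb R}\operatorname{Cov}(a(0),a(t))\,dt\in(0,\infty).$$
By Theorem A.3, as $\rho\to\infty$, each process
$$W_i(t)=\frac1\rho\int_0^{\rho^2t}(\mu-a_i(s))\,ds$$
converges in law to $\sigma B_i$ in $C[0,1]$.

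This convergence alone is insufficient, because the limit $T\to\infty$ defining the flux is taken first. We need an approximation that is uniform over all paths and over arbitrarily long times.

**Proposition 4.3.** *For every $\delta\in(0,1)$ and all sufficiently large $\rho$, there is a coupling of $W$ and $B$ with the following property. Almost surely, for all large integers $T$ and all $\gamma\in\Gamma_T$,*
$$|W[\gamma]-\sigma B[\gamma]|\le10\,\delta\,(T+\#\gamma).$$

*Proof.* Put $d=n+1$. The *cell* $(i,l)\in\mathbb Z^d$ is processor $i$ during the rescaled time interval $[l,l+1]$. In original time, it lasts $\rho^2$ units.

Cut $\gamma$ at its jumps and at the times $1,\dots,T-1$. This gives $m=T+\#\gamma$ pieces, possibly of zero length, with consecutive pieces in adjacent cells. The cells visited form a connected set $\mathcal A(\gamma)$ that contains the origin and has at most $m$ elements.

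*Step 1: truncation.* Call an incident *long* if $\tau>\ell:=\delta\rho$. Let $\tilde a$ be the speed obtained by deleting the long incidents, and let $\tilde\mu$ be its mean. Since $\int\tau^2d\nu<\infty$, as $\rho\to\infty$,
$$0\le\rho(\tilde\mu-\mu)\le\rho\int_{\tau>\ell}\tau\,d\nu\to0,\qquad\int_{\tau>\ell}(\rho^2+\tau)\,d\nu\to0.\tag{4.3}$$
The last integral bounds the probability that a long incident meets a given cell.

Define $\hat W$ in the same way as $W$, but with integrand $\tilde\mu-\tilde a_i$, replaced by zero during the first $\ell$ original time units of each cell. The increments of $\hat W$ in a cell depend only on incidents starting in that cell. They are therefore independent and identically distributed over cells.

Let $S(\gamma)$ be the sum of $\tau/\rho$ over the long incidents that meet a cell of $\mathcal A(\gamma)$. For large $\rho$,
$$|W[\gamma]-\hat W[\gamma]|\le\rho(\tilde\mu-\mu)T+\delta T+S(\gamma)\le2\delta T+S(\gamma).\tag{4.4}$$

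*Step 2: short incidents.* By (4.3) and the convergence of $W_i$, the increment process of $\hat W$ in one cell converges in law to $\sigma$ times a Brownian motion. By Skorokhod's representation, we can couple the two so that their uniform distance tends to zero in probability. Do this independently in every cell, and concatenate the Brownian pieces to obtain $B$.

For $f$ on a unit interval, let
$$V_\epsilon(f)=\sup\sum_r\big(|f(t_r')-f(t_r)|-\epsilon\big)_+,$$
where the supremum is over finite families of nonoverlapping intervals $[t_r,t_r']$. Then
$$V_{\epsilon+\epsilon'}(f+f')\le V_\epsilon(f)+V_{\epsilon'}(f'),\qquad V_\epsilon(f)\le\epsilon^{-2}\|f\|_{3\text{-var}}^3.$$
Give each cell the weight $X=V_{4\delta}(\hat W_i-\sigma B_i)$, computed on that cell. However often the path returns to a cell,
$$|\hat W[\gamma]-\sigma B[\gamma]|\le4\delta m+\sum_{\mathcal A(\gamma)}X.\tag{4.5}$$

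The coupling gives $\mathbb P(X>0)\to0$. We claim that every moment of $X$ is bounded as $\rho\to\infty$. Sample $\hat W_i$ within the cell every $\ell$ original time units. Rounding a time down to this grid changes $\hat W_i$ by at most $\delta$. So $V_{3\delta}(\hat W_i)$ is at most $V_\delta$ of the sampled sequence.

The increments of that sequence are centered and bounded by $\delta$. By (4.2) applied to $\tilde a$, their variances sum to at most $\int\tau^2d\nu$. The even-numbered increments are independent, and so are the odd-numbered ones. Rosenthal's inequality and Theorem A.4 thus bound every moment of its $3$-variation. Brownian $3$-variation also has all moments, and the claim follows.

In particular, $\mathbb P(X>t)\le\min\{\mathbb P(X>0),Ct^{-d-1}\}$. By dominated convergence, the quantity $J(X)$ in Theorem A.1 tends to zero. For large $\rho$, that theorem gives, almost surely for all large $T$ and all $\gamma$,
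$$\sum_{\mathcal A(\gamma)}X\le\delta m.\tag{4.6}$$

*Step 3: long incidents.* Give each cell a second weight $X'$, the sum of $\tau/\rho$ over the long incidents starting in it. These weights are independent compound Poisson variables. The expected number of summands exceeding $t$ is $\pi(t)=\rho^2\bar\nu(\rho\max\{t,\delta\})$, and $\pi(0)\to0$ by (4.3). Once $\pi(0)\le1$, conditioning on the number of summands gives
$$\mathbb P(X'>t)\le\sum_{r\ge1}\frac{\pi(t/r)}{(r-1)!}.$$
Since $x\mapsto x^{2/(d+1)}$ is subadditive,
$$J(X')\le C\int_0^\infty\big(t^d\pi(t)\big)^{\frac2{d+1}}\frac{dt}t\le C\pi(0)^{\frac2{d+1}}+C\rho^{\frac{2(2-d)}{d+1}}\int_{\delta\rho}^\infty\big(t^d\bar\nu(t)\big)^{\frac2{d+1}}\frac{dt}t .$$
This tends to zero, because $d\ge2$ and $I(1)<\infty$.

Now enlarge $\mathcal A(\gamma)$ to contain the starting cell of every incident counted in $S(\gamma)$. First add the cell preceding each visited cell in time. Each incident then requires at most $\tau/\rho^2$ further cells to connect it to its start. The result is a connected set of at most $2m+S(\gamma)/\rho$ cells, whose total $X'$-weight is at least $S(\gamma)$.

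For large $\rho$, Theorem A.1 therefore gives $S(\gamma)\le\delta(2m+S(\gamma)/\rho)$, almost surely for all large $T$ and all $\gamma$. Since $S(\gamma)$ is finite, this implies $S(\gamma)\le3\delta m$ when $\rho\ge3$. Combining this bound with (4.4)–(4.6) completes the proof. ∎

**Theorem 4.4 (Universal throughput law).** *Assume (N), $\nu\ne0$ and $I(1)<\infty$. Then, uniformly for $\theta$ in compact subsets of $(-1,1)^n$,*
$$\lim_{\rho\to\infty}\rho\,\big(\mu-\bar\Phi(\rho,\rho\theta)\big)=\sigma^2\Lambda_n(\theta).$$

*Proof.* Rescaling time gives
$$\mathcal T_{\rho^2T}(c\rho,\rho\theta)=\mu\rho^2T-\rho\,\mathcal L_T(W;c,\theta).$$
Fix $\delta>0$ with $|\theta|<1-11\delta$. Take $\rho\ge\beta/\delta$ large enough for Lemma 4.1 and Proposition 4.3. For large integers $T$, the proposition gives
$$\mathcal L_T(W;1,\theta)\ge\mathcal L_T(\sigma B;1+10\delta,\theta)-10\delta T,$$
$$\mathcal L_T(W;1-\beta/\rho,\theta)\le\mathcal L_T(\sigma B;1-11\delta,\theta)+10\delta T.$$
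Letting $T\to\infty$ in Lemma 4.1 and using (4.1), we obtain
$$\frac{\sigma^2}{1+10\delta}\Lambda_n\Big(\frac\theta{1+10\delta}\Big)-10\delta\le\rho\big(\mu-\bar\Phi(\rho,\rho\theta)\big)\le\frac{\sigma^2}{1-11\delta}\Lambda_n\Big(\frac\theta{1-11\delta}\Big)+10\delta.$$
The required size of $\rho$ does not depend on $\theta$. Since $\Lambda_n$ is continuous and $\delta$ is arbitrary, the theorem follows. ∎

**Remark 4.5.** The function $\Phi^{(0)}(\cdot,0)$ is constant for large $\rho$, whereas under these hypotheses $\bar\Phi(\cdot,0)$ is not. No adjustment of the parameters of the noiseless model reproduces the effective flux.

### 4.4. Long incidents and the capacity of the machine

When the integral diverges, a path with very few jumps can spend almost all of its time inside incidents.

**Proposition 4.6.** *Consider Poisson incidents whose durations have finite intensity measure $\nu'$, with*
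$$\int_1^\infty\big(\ell^{n+1}\nu'(\tau>\ell)\big)^{2/(n+2)}\,\frac{d\ell}\ell=\infty.$$
*For every $\epsilon>0$ and all large $T$, there is a path $\gamma\in\Gamma_T$, determined by these incidents, such that $\#\gamma\le\epsilon T$ and*
$$\mathbb E\,\mathrm{Leb}\{t\in[0,T]:\text{no incident is in progress on }\gamma(t)\text{ at time }t\}\le\epsilon T.$$

*Proof.* *Step 1: choice of scales.* For $j\ge0$, let $\lambda_j$ be the rate of incidents of *class $j$*, meaning $2^j\le\tau<2^{j+1}$. Put
$$\phi_j=\min\big\{1,\ (2^{j(n+1)}\lambda_j)^{2/(n+2)}\big\}.$$
By subadditivity of $x^{2/(n+2)}$, the integral in the hypothesis is at most $C\sum_j(2^{j(n+1)}\lambda_j)^{2/(n+2)}$. Hence $\sum_j\phi_j=\infty$.

Call $j$ *good* if it maximizes $2^{-l/2}\phi_l$ over $l\ge j$. For every $j$, a maximizer $j^*\ge j$ exists, is good, and satisfies $\phi_j\le2^{-(j^*-j)/2}\phi_{j^*}$. So the sum of $\phi_j$ over good indices diverges. It still diverges over the good indices in some residue class modulo $4$. For two such indices $j<l$,
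$$2^l/\phi_l\ge4\cdot2^j/\phi_j.\tag{4.7}$$

Fix $K\ge1$ and $\kappa\in(0,1/4]$. For these indices, define
$$f_j=\kappa^n\phi_j,\qquad L_j=2^j/f_j,\qquad w_j=\kappa\,2^j\phi_j^{-1/2}.$$
Direct substitution gives
$$f_j\le\tfrac14,\qquad\lambda_jL_jw_j^n\ge1,\qquad(w_j/L_j)^2=\kappa^{n+2}f_j.\tag{4.8}$$
Choose a finite set $\mathcal J$ of these indices, all with $2^j\ge1/\kappa$, such that $K\le\sum_{\mathcal J}f_j\le K+1$. Then $w_j\ge1$ on $\mathcal J$. Let $T\ge\max_{\mathcal J}L_j$.

*Step 2: construction of a polygon.* We build a piecewise linear curve $x:[0,T]\to\mathbb R^n$ whose segments are either *free* or *frozen*. Start with the single free segment $x\equiv0$, and process $j\in\mathcal J$ in decreasing order. At the start of step $j$, every free segment will have duration at least $L_j$.

Divide the free segments into pieces with durations in $[L_j,2L_j]$. Consider one piece, and shift time so that it is $x(t)=x(0)+vt$ on $[0,D]$. Look for an incident of class $j$ that starts at a time $s\in[D/4,D/2]$ on a processor $i$ with $|i-x(s)|\le w_j$.

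Class $j$ is independent of the classes already used. By (4.8), the conditional expected number of such incidents is at least $1/4$. So one exists with conditional probability at least $1-e^{-1/4}>1/5$. In that case take the earliest, and replace the piece by the polygon through
$$(0,x(0)),\qquad(s,i),\qquad(s+2^j,i),\qquad(D,x(D)).$$
Freeze the middle segment, which lies inside the incident. The other two segments remain free and have durations at least $L_j/4$. By (4.7), the construction can continue.

Step $j$ freezes, in conditional expectation, a fraction at least $f_j/10$ of the free time. The expected free time at the end is therefore at most $e^{-K/10}T$.

*Step 3: the energy.* Let $\mathcal E=\int_0^T|\dot x|_2^2\,dt$. A replacement changes the energy of a piece from $|v|_2^2D$ to
$$\frac{|v|_2^2D^2}{D-2^j}+|e|_2^2\Big(\frac1s+\frac1{D-2^j-s}\Big),\qquad e=i-x(s)-\frac{2^js}{D-2^j}\,v.$$
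We have $|e|_2\le\sqrt n\,w_j+2^j|v|_2$ and $2^j/D\le f_j$, and the expression in parentheses is at most $8/D$. By (4.8), the new energy is at most
$$(1+6f_j)|v|_2^2D+16n\kappa^{n+2}f_jD.$$
Summing over pieces and iterating gives the deterministic bound
$$\mathcal E\le16n\kappa^{n+2}(K+1)e^{6(K+1)}T.$$

Let $\gamma$ be obtained by taking the integer part of each coordinate of $x$. It agrees with $x$ on the frozen segments. Every segment has duration at least $1/\kappa$, so
$$\#\gamma\le\int_0^T|\dot x|_1\,dt+n\kappa T\le\sqrt{nT\mathcal E}+n\kappa T.$$
Choose first $K$ large and then $\kappa$ small. ∎

**Theorem 4.7 (Capacity).** *Assume (N), and let $s_c$ be given by (1.2). For every $|\theta|<1$,*
$$\sup_{\mathbb R\times\mathbb R^n}\bar\Phi=\lim_{\rho\to\infty}\bar\Phi(\rho,\rho\theta)=\mathbb E\min\{a(0),s_c\}.$$

*Proof.* We first prove the upper bound, for which we may assume $|p|<\rho$. Since $\dot h_0\le a_0$, we have $\bar\Phi\le\mu$. This suffices if $s_c=1$.

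Otherwise take $s\in(s_c,1]$ and $R>0$. Apply Proposition 4.6 to the incidents with $\alpha\le s$ and $\tau>R$. Let $a'$ be the speed generated by all other incidents. It is independent of the resulting path $\gamma$. While $\gamma$ is inside a selected incident, the speed on it is at most $\min\{a',s\}$. Hence
$$\mathbb E\,\mathcal T_T(\rho,p)\le T\big(\mathbb E\min\{a'(0),s\}+\epsilon+2\rho\epsilon\big).$$
Since $\mathcal T_T(\rho,p)\ge0$ and $\epsilon$ is arbitrary, Lemma 4.1 gives $\bar\Phi(\rho,p)\le\mathbb E\min\{a'(0),s\}$. Also,
$$\mathbb P(a'(0)\ne a(0))\le\int_{\tau>R}\tau\,d\nu.$$
Letting $R\to\infty$ and then $s\downarrow s_c$ proves the upper bound.

The lower bound is immediate if $s_c=0$. Otherwise take $s\in(0,s_c)$, so that $I(s)<\infty$. The process
$$a^*(t)=s^{-1}\min\{a(t/s),s\}$$
is of type (N). It is generated by the incidents with $\alpha<s$, after rescaling times and speeds, so its integral $I(1)$ is finite. Let $\bar\Phi^*$ be its flux. By Theorem 4.4, or by (1.1) if $a^*\equiv1$, we have $\bar\Phi^*(\rho,\rho\theta)\to\mathbb Ea^*(0)$.

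A change of time shows that the speeds $\min\{a,s\}$ have flux $s\bar\Phi^*$. Monotonicity in the speeds now gives
$$\liminf_{\rho\to\infty}\bar\Phi(\rho,\rho\theta)\ge\mathbb E\min\{a(0),s\}.$$
Let $s\uparrow s_c$. ∎

**Corollary 4.8 (Outages).** *Assume (N), with $\nu\ne0$ and $\alpha=0$ for every incident.*

1. *If $I(1)<\infty$, then $\bar\Phi(\rho,p)>0$ whenever $|p|<\rho$, and (1.3) holds with*
$$\mu=e^{-\int\tau\,d\nu},\qquad\sigma^2=2\mu^2\int_0^\infty\Big(e^{\int(\tau-t)_+\,d\nu}-1\Big)\,dt.$$
2. *If $I(1)=\infty$, then $\bar\Phi\equiv0$, and the limit in Theorem 3.2 is $P(x,z,t)=P_0(x,z)$.*

*Proof.* The formulas for $\mu$ and $\sigma^2$ follow from Poisson void probabilities. In the first case, concavity gives $\bar\Phi(\rho,\rho\theta)\ge(\rho/R)\bar\Phi(R,R\theta)$ for $R\ge\rho>0$. The right side is positive for large $R$, by Theorem 4.4. In the second case $s_c=0$, so Theorem 4.7 gives $\bar\Phi\equiv0$. Then $P_0$ solves (3.5). ∎

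### 4.5. Examples

**Example 1 (Required data density).** Under the hypotheses of Theorem 4.4, the smallest density at which a balanced load ($p=0$) reaches flux $(1-\epsilon)\mu$ is asymptotic to $\Lambda_n(0)\sigma^2/(\mu\epsilon)$ as $\epsilon\to0$. For a ring of processors, Lemma 4.2 gives $1\le\Lambda_1(0)<2.53$.

**Example 2 (Critical outages).** Suppose that all incidents are outages and that $\bar\nu(\ell)\asymp\ell^{-(n+1)}(\log\ell)^{-q}$ for large $\ell$. The capacity is positive exactly when $q>(n+2)/2$. For $1<q\le(n+2)/2$, the durations have a finite moment of order $n+1$, yet the flux is zero. Multiplying $\nu$ by a small constant makes each processor available an arbitrarily large fraction of the time, and the flux remains zero.

**Example 3 (Two kinds of incidents).** Suppose that outages have exponential durations, and that slowdowns to half speed have durations with tail $\asymp\ell^{-q}$, where $1<q\le n+1$. Then $s_c=1/2$. The capacity is $\frac12\mathbb P(a(0)>0)$, however rare the slowdowns are.

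## 5. Conclusion

We have proved a continuum limit for asynchronous data flow with independent, identically distributed stationary speeds. For Poisson slowdowns, the test (1.2) determines the capacity of the machine. When $I(1)<\infty$, asynchrony recovers the mean processor speed at high density, and the leading loss depends on the noise only through $\sigma^2$.

We have not found a closed form for $\Lambda_n$ or a rate of convergence in Theorem 3.2. Other directions for future work are correlated processors and noise whose law varies across the machine.

## Appendix A. Results from probability theory

We use the standard facts that the supremum of a Gaussian family with variances at most $T$, when finite, is sub-Gaussian about its mean with variance parameter $T$, and has variance at most $T$. For these facts and the Sudakov–Fernique and Rosenthal inequalities, see [5]. Decreasing functions of a Poisson process are associated, by the Harris–FKG inequality [14]. We also use the following four results.

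**Theorem A.1** ([4, Theorem 1 and the sentence following it]). *Let $d\ge2$, and give the vertices of $\mathbb Z^d$ independent weights distributed as $X\ge0$. Let $\mathcal N(m)$ be the largest total weight of a connected set of $m$ vertices containing the origin. If*
$$J(X):=\int_0^\infty\big(t^d\,\mathbb P(X>t)\big)^{2/(d+1)}\,\frac{dt}t<\infty,$$
*then $\mathcal N(m)/m$ converges almost surely to a constant that is at most $C_dJ(X)^{(d+1)/(2d)}$.*

**Theorem A.2** (see [11]). *Let $D_m(T)$ be the supremum of $B[\gamma]$ over the jump times of a fixed straight walk with $m$ steps. For $v>0$, $\mathbb ED_{\lfloor vT\rfloor}(T)/T\to2\sqrt v$. Consequently, by superadditivity, $\mathbb ED_m(T)\le2\sqrt{mT}$.*

**Theorem A.3** ([18]). *Let $(\zeta_l)$ be a stationary, centered, associated sequence of square-integrable variables with $\sigma^2=\sum_{l\in\mathbb Z}\operatorname{Cov}(\zeta_0,\zeta_l)\in(0,\infty)$. Its linearly interpolated, diffusively rescaled partial sums converge in law in $C[0,1]$ to $\sigma$ times a Brownian motion.*

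In Section 4.3 this is applied to $\zeta_l=\int_l^{l+1}(\mu-a(t))\,dt$.

**Theorem A.4** ([15]). *Let $\|f\|_{3\text{-var}}^3$ be the supremum of $\sum_r|f(t_{r+1})-f(t_r)|^3$ over finite increasing sequences of times. For $1<q<\infty$, every martingale $M$ indexed by finitely many times, and every continuous martingale on $[0,1]$, satisfies*
$$\mathbb E\|M\|_{3\text{-var}}^q\le C_q\sup_t\mathbb E|M_t|^q.$$
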